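# Ship and Kill Thresholds Are Quantiles: A Short Proof of Eval-Gate Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team that ships a change on offline evals alone needs a bound on the probability that the online effect has the wrong sign. Schultzberg obtained such a bound for a ship/test/kill gate in a bivariate normal model. We give a simpler proof of the full theorem. Each intervention has a break-even point that is independent of its observed eval delta, and the online effect is positive exactly when the delta exceeds that point. The two gate thresholds are quantiles of the break-even point, so each error bound reduces to an inclusion of events. We also reprove the results that connect the gate to data. One identity gives all claims about the noise-corrected covariance estimator, and one tail bound gives all guarantees for the fitted gate. The latter proof supplies rates and removes two hypotheses from the per-decision guarantee.

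## 1 Introduction

An offline eval can replace an A/B test only if a large measured improvement makes online harm unlikely. Schultzberg [1] turns this requirement into a rule. A team observes a noisy eval delta $X$, ships above one threshold, kills below another, and runs an experiment in between. The main theorem [1, Theorem 4] states that, in a normal model, explicit thresholds keep the probability of each kind of wrong decision at or below a chosen level $\alpha$.

The proof in [1] fixes the eval delta and asks how the online effect $\tau_Y$ is distributed. We instead ask how large the delta must be for the intervention to break even. Put $B=X-c\,\tau_Y$, with $c>0$ chosen so that $B$ is uncorrelated with $X$. Under normality the two are independent, and $\tau_Y\le0$ exactly when $B\ge X$. The shipping threshold $s^*$ is the $1-\alpha$ quantile of $B$. A false ship requires
$$B\ge X\ge s^*,$$
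and $B\ge s^*$ has probability $\alpha$ whatever the value of $X$. This is the whole argument. Appendix B.2 checks the three moments it needs and can be read without the other proofs.

**Contributions.** The paper makes three contributions. First, it proves the gate theorem at full strength without deriving the conditional law of $\tau_Y$, solving for a threshold, or integrating a risk curve. Second, it derives the three parts of the estimation theorem [1, Theorem 3] from one identity. Third, it proves the plug-in guarantees [1, Proposition A.2 and Corollary A.3] together, with rates, and without the extra moment and covariance-convergence conditions of that corollary. No result of [1] is used in the proofs.

**Relation to prior work.** The model, the gate, and the statements of Theorems 1 and 2 come from [1], which contains the only earlier proof of the gate theorem known to us. Burzykowski and Buyse [2] introduced the surrogate threshold effect, defined by setting a prediction limit equal to zero. Elliott et al. [3] and Tripuraneni et al. [4] study sign agreement between surrogate and outcome effects in normal models.

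The two ideas behind our argument are classical. Reading a probit curve as the distribution function of a latent tolerance goes back to bioassay [5]. Subtracting a linear term to make normal variables independent is a textbook device [6, Chapter 2], and $B$ is an affine function of the usual regression residual. Our contribution is to construct the tolerance from $(X,\tau_Y)$ and to identify both thresholds as its quantiles.

Subtracting known noise variances is standard in meta-analysis [7]. Akritas and Bershady [8] do so with correlated, heteroscedastic errors, and Bibaut et al. [9] do so for corpora of online experiments. Our identity for the estimator is the decomposition of Hoeffding [10] applied to the sample covariance.

## 2 A Working Model for the Gate

An intervention has true effects $\theta=(\tau_S,\tau_Y)^\top$ on the eval and on the online outcome. Over a fixed class of interventions, write
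$$
\mathbb E\theta=\mu=\begin{pmatrix}\mu_S\\ \mu_Y\end{pmatrix},\qquad
\operatorname{Var}\theta=\Omega=\begin{pmatrix}\Omega_{SS}&\Omega_{SY}\\ \Omega_{SY}&\Omega_{YY}\end{pmatrix}\succ0,\qquad
R^2=\frac{\Omega_{SY}^2}{\Omega_{SS}\Omega_{YY}}.
$$
Norms are Euclidean for vectors and Frobenius for matrices. We group the hypotheses by whether they concern the past or the pending decision.

**Assumption 1 (Launch log).** The effects $\theta_i$ are i.i.d. with mean $\mu$, covariance $\Omega$, and finite fourth moments. We observe $\hat\theta_i=\theta_i+e_i$ and a matrix $V_i$. The triples $(\theta_i,V_i,e_i)$ are independent, and
$$
\mathbb E[e_i\mid\theta_i,V_i]=0,\qquad \mathbb E[e_ie_i^\top\mid\theta_i,V_i]=V_i,\qquad \sup_i\mathbb E\|e_i\|^4<\infty .
$$

**Assumption 2 (New intervention).** The new effect is $\theta\sim N(\mu,\Omega)$, with $\Omega_{SY}>0$. We observe $X=\tau_S+\epsilon$, where $\epsilon\sim N(0,\sigma_S^2)$ is independent of $\theta$.

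Assumption 1 follows from Assumptions 1–3 of [1], which also require the $V_i$ to be diagonal and their average to converge. Assumption 2 is Assumption 4 of [1]. As in that paper, put
$$
A=\Omega_{SS}+\sigma_S^2,\qquad v=\Omega_{YY}-\Omega_{SY}^2/A .
$$
Both are positive because $\Omega\succ0$. Probabilities given $X=x$ refer to the version that is continuous in $x$.

## 3 Estimating the Class Moments

The launch log overstates the spread of the true effects because it also contains sampling noise. For $n\ge2$, let $\hat\mu$ and $W_n$ be the sample mean and sample covariance of $\hat\theta_1,\dots,\hat\theta_n$, with divisor $n-1$ for the latter. Set $\tilde\Omega_n=W_n-n^{-1}\sum_iV_i$, and let $\hat\Omega$ be the positive semidefinite matrix nearest to $\tilde\Omega_n$. Compute $\hat R^2$ from $\hat\Omega$, assigning any value when the denominator vanishes. Finally, define
$$
u_i=\hat\theta_i-\mu,\qquad \Psi_i=u_iu_i^\top-V_i-\Omega,\qquad \psi_i=\operatorname{vech}\Psi_i,
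$$
where vech lists the entries in the order $(SS,SY,YY)$.

**Theorem 1 (Corrected moments; [1, Theorem 3]).** *Under Assumption 1:*

1. $\mathbb E\tilde\Omega_n=\Omega$.
2. $\mathbb E\|\hat\Omega-\Omega\|^2=O(n^{-1})$. *In particular,* $\hat\Omega\xrightarrow{p}\Omega$.
3. *If $\sup_i\mathbb E\|\psi_i\|^{2+\delta}<\infty$ for some $\delta>0$ and $n^{-1}\sum_i\operatorname{Var}\psi_i\to\Sigma$, then*
$$
\sqrt n(\hat R^2-R^2)\xrightarrow{d}N(0,g^\top\Sigma g),\qquad
g=\Big(-\frac{R^2}{\Omega_{SS}},\ \frac{2\Omega_{SY}}{\Omega_{SS}\Omega_{YY}},\ -\frac{R^2}{\Omega_{YY}}\Big)^{\!\top}.
$$

*Proof.* See Appendix B.1.

The mean-square bound in part 2 is all that the fitted gate needs from this theorem. The gate with known parameters does not use it.

## 4 From a Break-Even Point to a Shipping Rule

Define the *break-even point* of the new intervention by
$$
B=X-c\,\tau_Y,\qquad c=A/\Omega_{SY}. \tag{1}
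$$
Geometrically, draw the line through $(X,\tau_Y)$ with the regression slope $1/c$. It reaches zero online effect at the eval delta $B$.

Put $a=\mu_S-c\mu_Y$, $b=c\sqrt v$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The thresholds of [1] are $\mu_S+(\pm z_{1-\alpha}\sqrt v-\mu_Y)A/\Omega_{SY}$, which in this notation read
$$
s^*(\alpha)=a+z_{1-\alpha}\,b,\qquad s_{\rm lo}(\alpha)=a-z_{1-\alpha}\,b. \tag{2}
$$
The gate ships if $X\ge s^*$, kills if $X\le s_{\rm lo}$, and tests otherwise.

**Theorem 2 (Gate validity; [1, Theorem 4]).** *Let Assumption 2 hold and let $0<\alpha<1/2$. Then $s_{\rm lo}<s^*$, so the three decision regions partition $\mathbb R$. Moreover:*

1. *The risk $\mathbb P(\tau_Y\le0\mid X=x)$ equals $\alpha$ at $x=s^*$ and is strictly smaller for all $x>s^*$. The false-ship rate satisfies* $\mathrm{FSR}=\mathbb P(\tau_Y\le0\mid X\ge s^*)\le\alpha$.
2. *The false-kill rate satisfies* $\mathrm{FKR}=\mathbb P(\tau_Y>0\mid X\le s_{\rm lo})\le\alpha$.

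*Proof.* See Appendix B.2.

The proof shows that $B\sim N(a,b^2)$. The A/B test region is therefore the central interval containing a fraction $1-2\alpha$ of the break-even points in the class. Fitting the gate amounts to estimating one mean and one standard deviation, and Appendix A gives the resulting guarantees.

## 5 Evaluation

### 5.1 Comparison with the earlier proofs

The original proof of Theorem 2 is already brief, so the gain lies in the steps that become unnecessary.

| Claim | Proof in [1, Appendix B.4] | Present proof |
|---|---|---|
| Input from normality | Formula for the conditional law of $\tau_Y$ | Uncorrelated implies independent |
| Risk decreases in $x$ | Compose $\Phi$ with the standardized conditional mean | The risk is the tail $\mathbb P(B\ge x)$ |
| Thresholds have level $\alpha$ | Solve a boundary equation | They are quantiles of $B$ |
| False-ship bound | Average the pointwise bound by the tower property | $B\ge X\ge s^*$ |
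| False-kill bound | Mirror the preceding steps | $B<X\le s_{\rm lo}$ |

Our input from normality is only the first step in the usual derivation of the conditional-law formula. The two aggregate bounds also no longer depend on the pointwise one.

For the fitted gate, [1, Appendix B.5] first proves consistency by continuous mapping. It then proves per-decision control separately, using the central limit theorem and two mean-value expansions. Here one application of Markov's inequality serves both purposes.

### 5.2 The running configuration

The example in [1] has $\mu=(0.5,0.05)$, $\Omega_{SS}=4$, $\Omega_{YY}=0.09$, $R^2=0.6$, and $\sigma_S=1$. These values give $a\approx-0.038$ and $b\approx2.327$. At $\alpha=0.1$, equation (2) returns the reported thresholds $-3.02$ and $2.94$.

The break-even point also explains why the gate is conservative. A false ship lies inside the event $\{X\ge s^*,B\ge s^*\}$, which has probability $\alpha\,\mathbb P(X\ge s^*)$. Hence
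$$
\mathrm{FSR}=\alpha\,\mathbb P(B\ge X\mid X\ge s^*,\,B\ge s^*).
$$
If $X$ and $B$ have the same law, symmetry makes this exactly $\alpha/2$. In the example their laws are close, namely $N(0.5,5)$ and approximately $N(-0.04,5.42)$. This is consistent with the false-ship rates $0.025$, $0.049$, and $0.097$ reported in [1] for $\alpha=0.05$, $0.1$, and $0.2$.

## 6 Discussion and Conclusion

The gate compares an observed delta with the quantiles of an unobserved break-even point. Normality serves only to make that point independent of the delta and to compute its quantiles. The same event inclusions work whenever $\{\tau_Y>0\}=\{X>B\}$ for some continuously distributed $B$ independent of $X$, provided the decision regions have positive probability. Independence is a substantive modeling condition, so the cautions in [1] about mixed intervention classes and drift after deployment still apply.

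## Appendix A. Additional Formal Results

The fitted gate evaluates (2) at $(\hat\mu,\hat\Omega)$ on the event $D_n=\{\hat\Omega_{SY}>0,\ \hat A>0,\ \hat v>0\}$. Outside $D_n$ it always tests. Let $\mathrm{FSR}_n$ and $\mathrm{FKR}_n$ be its error rates conditional on the launch log, set to zero outside $D_n$.

**Proposition A.1 (Validity of the fitted gate).** *Let Assumptions 1 and 2 hold, with $(\theta,\epsilon)$ independent of the launch log, and fix $0<\alpha<1/2$.*

1. *$\mathbb P(D_n)\to1$, and both fitted thresholds converge in probability to their values in (2).*
2. $\mathbb P(\mathrm{FSR}_n>\alpha\text{ or }\mathrm{FKR}_n>\alpha)=O(n^{-1})$.
3. $\sup_{x\ge\hat s^*(\alpha)}\mathbb P(\tau_Y\le0\mid X=x)\xrightarrow{p}\alpha$.
4. *Let $\delta_n>0$, $\delta_n\to0$, and $\sqrt n\,\delta_n\to\infty$, and fit the gate at level $\alpha-\delta_n$. With probability $1-O(n^{-1}\delta_n^{-2})$, the wrong-sign risk is at most $\alpha$ at every point of its ship and kill regions. Its thresholds converge in probability to $s^*(\alpha)$ and $s_{\rm lo}(\alpha)$.*

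*Proof.* See Appendix B.3.

Parts 1–3 contain [1, Proposition A.2]. Part 4 contains [1, Corollary A.3], which additionally assumes the two conditions in part 3 of Theorem 1.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

The $u_i$ are independent and centered, with uniformly bounded fourth moments. Conditioning on $(\theta_i,V_i)$ gives $\mathbb Eu_iu_i^\top=\Omega+\mathbb EV_i$, and Jensen's inequality gives $\mathbb E\|V_i\|^2\le\mathbb E\|e_i\|^4$. The $\Psi_i$ are therefore independent and centered, with uniformly bounded second moments. Expanding $W_n$ yields
$$
\tilde\Omega_n-\Omega=\frac1n\sum_i\Psi_i-Q_n,\qquad
Q_n=\frac1{n(n-1)}\sum_{i<j}(u_iu_j^\top+u_ju_i^\top). \tag{3}
$$

*Part 1.* Every summand in (3) has mean zero.

*Part 2.* Two distinct summands of $Q_n$ have zero expected inner product, since some independent centered factor $u_i$ occurs in that product only once. Thus $\mathbb E\|Q_n\|^2=O(n^{-2})$. The average of the $\Psi_i$ has mean square $O(n^{-1})$, so $\mathbb E\|\tilde\Omega_n-\Omega\|^2=O(n^{-1})$. By definition $\hat\Omega$ is at least as close to $\tilde\Omega_n$ as $\Omega$ is. Hence $\|\hat\Omega-\Omega\|\le2\|\tilde\Omega_n-\Omega\|$.

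*Part 3.* With probability tending to one, $\tilde\Omega_n\succ0$ and so $\hat\Omega=\tilde\Omega_n$. The map defining $R^2$ is differentiable at $\Omega$ with gradient $g$. The bounds just proved and (3) give
$$
\sqrt n(\hat R^2-R^2)=n^{-1/2}\sum_i\xi_i+o_p(1),\qquad \xi_i=g^\top\psi_i .
$$
Put $s_n^2=\sum_i\operatorname{Var}\xi_i$, so that $s_n^2/n\to g^\top\Sigma g$. If this limit is zero, Chebyshev's inequality gives the claim. Otherwise
$$s_n^{-2-\delta}\sum_i\mathbb E|\xi_i|^{2+\delta}=O(n^{-\delta/2}).$$
For independent centered variables, Lyapunov's theorem [11, Theorem 27.3] states that $s_n^{-1}\sum_i\xi_i\xrightarrow{d}N(0,1)$ whenever this ratio tends to zero. The claim follows. ∎

### B.2 Proof of Theorem 2

Since $\operatorname{Var}X=A$ and $\operatorname{Cov}(X,\tau_Y)=\Omega_{SY}=A/c$, the variable $B=X-c\tau_Y$ satisfies
$$
\mathbb EB=a,\qquad \operatorname{Var}B=c^2\Omega_{YY}-A=b^2,\qquad \operatorname{Cov}(B,X)=0 .
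$$
The pair $(B,X)$ is jointly normal and uncorrelated, so its characteristic function factors. Thus $B\sim N(a,b^2)$ is independent of $X$, and by (2) its $\alpha$ and $1-\alpha$ quantiles are $s_{\rm lo}<s^*$.

Because $c>0$, we have $\tau_Y\le0$ exactly when $B\ge X$. Therefore
$$
\mathbb P(\tau_Y\le0\mid X=x)=\mathbb P(B\ge x), \tag{4}
$$
which is $\alpha$ at $s^*$ and strictly smaller beyond it. A false ship has $B\ge X\ge s^*$ and a false kill has $B<X\le s_{\rm lo}$. By independence,
$$
\mathrm{FSR}\le\mathbb P(B\ge s^*\mid X\ge s^*)=\alpha,\qquad
\mathrm{FKR}\le\mathbb P(B<s_{\rm lo}\mid X\le s_{\rm lo})=\alpha. \qquad ∎
$$

### B.3 Proof of Proposition A.1

Let $T_n^2=\|\hat\mu-\mu\|^2+\|\hat\Omega-\Omega\|^2$. Since $\hat\mu-\mu=n^{-1}\sum_iu_i$, part 2 of Theorem 1 gives $\mathbb ET_n^2=O(n^{-1})$. Let $\Delta_n$ be the largest absolute error of either fitted threshold over all levels in $[\alpha/2,\alpha]$, with $\Delta_n=\infty$ outside $D_n$.

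On a closed ball of small radius $r$ about $(\mu,\Omega)$, the quantities $\Omega_{SY}$, $A$, and $v$ stay positive. There $(a,b)$ is a smooth, hence Lipschitz, function of the parameters. By (2), some constant $L>0$ satisfies $\Delta_n\le LT_n$ whenever $T_n\le r$. Markov's inequality now gives a constant $C$ such that
$$
\mathbb P(\Delta_n>t)\le\mathbb P\big(T_n>\min\{r,t/L\}\big)\le\frac{C}{nt^2},\qquad 0<t\le1. \tag{5}
$$

*Part 1.* This is immediate from (5).

*Part 2.* The last two inequalities of Appendix B.2 are strict, because their right sides also count the events $\{s^*\le B<X\}$ and $\{X\le B<s_{\rm lo}\}$, which have positive probability. The error rates $\mathbb P(B\ge X\mid X\ge s)$ and $\mathbb P(B<X\mid X\le s)$ are continuous in $s$, since $X$ has a positive density. Both therefore stay below $\alpha$ when the thresholds move by at most some fixed $t_0\in(0,1]$. Conditioning on the log leaves the law of $(B,X)$ unchanged, so (5) with $t=t_0$ proves the claim.

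*Parts 3 and 4.* By (4), the largest pointwise risk is $\mathbb P(B\ge s)$ on a ship region $[s,\infty)$ and $\mathbb P(B<s)$ on a kill region $(-\infty,s]$. The density of $B$ is at most $1/b$. For a gate fitted at any level $\alpha'\in[\alpha/2,\alpha]$, both largest risks thus lie within $\Delta_n/b$ of $\alpha'$.

Taking $\alpha'=\alpha$ proves part 3. For large $n$, take $\alpha'=\alpha-\delta_n$. Both risks are then at most $\alpha$ unless $\Delta_n>b\delta_n$, which has probability $O(n^{-1}\delta_n^{-2})$ by (5). The thresholds converge because $\Delta_n\xrightarrow{p}0$ and (2) is continuous in the level. ∎
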